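# Limits of Random Regularization in the Adaptive LQG Control of Stabilizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive linear quadratic Gaussian controller built from weighted least squares, random regularization over a ball, and diminishing excitation. Liu, Zhao, Tan and Lü asserted that it is almost surely stable and optimal whenever $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. We disprove this assertion and locate the limit of the regularization method. Among such systems with $B\ne0$ and $Q\ne0$, the method gives uniformly stabilizable and detectable models, for all initial estimates and admissible inputs, if and only if $(A,B)$ is controllable. The closed loop can fail as well. Take any stabilizable single-input plant with $B\neq0$, at least two uncontrollable modes, nondegenerate noise and $Q>0$. In a nonempty open set of state coordinates, the state diverges with positive probability faster than any prescribed exponential rate, for every initial state, initial estimate and regularization radius. Finally, we prove that a penalized search over an unbounded set restores stability and optimality for all stabilizable and detectable systems with $Q\ne0$.

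## I. Introduction

A controller that learns from data must act on a model that is partly wrong. Under the certainty equivalence principle, it applies the feedback that is optimal for its current estimate. This requires the estimated model to stay away from the unstabilizable models, near which the gain can be arbitrarily large. Least squares alone gives no such guarantee.

Lozano and Zhao [2] addressed this difficulty by correcting the estimate along the square root of its covariance matrix. Guo [3] combined a random search for the correction with the self-convergence of weighted least squares (WLS). Duncan, Guo and Pasik-Duncan [4] used this method to solve the continuous-time adaptive linear quadratic Gaussian (LQG) problem for controllable and observable systems, and it was later applied to differential games [5]. Liu, Zhao, Tan and Lü [1] replaced the controllability criterion in the search by a stabilizability criterion, and stated that stabilizability and detectability then suffice. A discrete-time counterpart, which we do not analyze, appears in [6].

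Other designs follow different routes. They include cost-biased estimation on a compact parameter set [7] and identification experiments for adaptive stabilization [8], [9]. On the negative side, ordinary least squares is known to diverge for some regressors [10]. We know of no earlier example in which the randomly regularized WLS controller destabilizes a plant satisfying its stated assumptions.

In this paper we construct such examples. When the signals grow exponentially, the WLS weights become integrable, so the estimator stops learning the uncontrollable subsystem even if noise excites it. A spurious unstable mode can then remain in the model forever. We show that the controller's effort to stabilize this mode can sustain the growth. Our contributions are the following.

1. For stabilizable and detectable systems with $B\ne0$ and $Q\ne0$, we prove that the regularization lemma of [1] holds exactly when $(A,B)$ is controllable. Thus one of the two relaxations of [4] proposed in [1] is valid. The other fails for every rule that selects corrections from a fixed bounded set.
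2. We prove exponential instability with positive probability for all stabilizable single-input plants with $B\neq0$, at least two uncontrollable modes, $DD^{\mathsf T}>0$ and $Q>0$, in suitable coordinates. If the controllable subspace is a line, all coordinates are suitable. This contradicts the three theorems of [1].
3. We modify the search so that the conclusions of those theorems hold for all stabilizable and detectable systems with $Q\ne0$.

Section II describes the controller. Section III states the results and Section IV proves them. Section V concludes, and the Appendix contains the proofs of the lemmas.

## II. Problem Formulation

### A. Notations

We write $|\cdot|$ for the Euclidean norm and, as in [1], $\|\cdot\|$ for the spectral norm. The controllable subspace of $(A,B)$ is $\mathrm{Im}(A|B)$. A stacked column is written $(y,u)$, and $\det[a,b]$ is the determinant with columns $a,b\in\mathbb R^2$. For positive numbers or matrices, $X\asymp X'$ means that each is at most a constant multiple of the other.

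### B. LQG Control

The system and the cost are
$$
\mathrm dx=(Ax+Bu)\,\mathrm dt+D\,\mathrm dw,\qquad
J(u)=\limsup_{T\to\infty}\frac1T\int_0^T(x^{\mathsf T}Qx+u^{\mathsf T}Ru)\,\mathrm dt. \tag{1}
$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ is a standard Wiener process. The weights $Q\ge0$ and $R>0$ are known, while $A,B,D$ are not. An adapted input is *admissible* if $\int_0^T|u|^2=O(\int_0^T|x|^2)$ a.s.

**Assumption II.1.** $(A,B)$ is stabilizable, $(A,Q^{1/2})$ is detectable, and $Q\ne0$.

The case $Q=0$ is trivial, since $u=0$ is then optimal. Under Assumption II.1, the equation
$$A^{\mathsf T}X+XA+Q-XBR^{-1}B^{\mathsf T}X=0$$
has a unique stabilizing solution $X^*$. The *LQ gain* $L^*=-R^{-1}B^{\mathsf T}X^*$ attains the optimal cost $\operatorname{tr}(D^{\mathsf T}X^*D)$.

### C. The WLS Estimation

Let $\theta^{\mathsf T}=[A,B]$ and $\varphi=(x,u)$, and set
$$
r(t)=r_0+\int_0^t|\varphi|^2\mathrm ds,\qquad a(t)=\frac1{\log^2r(t)},\qquad
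G(t)=P^{-1}(t)=I+\int_0^ta\varphi\varphi^{\mathsf T}\mathrm ds.
$$
We allow any $r_0>1$. The value $r_0=1$ printed in [1] would make $a(0)$ infinite.

The estimate solves $\mathrm d\theta(t)=aP\varphi\,(\mathrm dx^{\mathsf T}-\varphi^{\mathsf T}\theta(t)\,\mathrm dt)$, starting from a deterministic stabilizable and detectable model $\theta(0)$. Equivalently,
$$
\theta(t)=\theta+P(t)\Xi(t),\qquad
\Xi(t)=\theta(0)-\theta+\int_0^ta\varphi\,(D\,\mathrm dw)^{\mathsf T}. \tag{2}
$$

**Lemma II.2** ([4]; see [1, Lemma II.4]). For every adapted, locally square integrable input, $\theta(t)$ converges and $\sup_t\|P^{-1/2}(t)(\theta(t)-\theta)\|<\infty$ a.s.

Since $P(t)$ decreases to a limit $P_\infty$, there is therefore a finite random matrix $\beta^*$ with
$$\theta(\infty)-P_\infty^{1/2}\beta^*=\theta. \tag{3}$$

### D. Random Regularization

Put $\lambda^+=\lambda$ if $\operatorname{Re}\lambda\ge0$, and $\lambda^+=-\lambda$ otherwise. In complex form, the criterion of [1] is
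$$
Y(A,B)=\prod_\lambda\det\big((\lambda^+I-A)(\lambda^+I-A)^*+BB^{\mathsf T}\big)^2,\qquad
f(\theta)=Y(A,B)\,Y(A^{\mathsf T},Q^{1/2}).
$$
The product is over the eigenvalues of $A$, with multiplicity. The function $f$ is continuous, and it is positive exactly at the stabilizable and detectable models.

Let $\theta(k,\beta)=\theta(k)-P^{1/2}(k)\beta$ and $f_k(\beta)=f(\theta(k,\beta))$. Fix $\gamma>1$ and a radius $\mu>0$; in [1], $\gamma<\sqrt2$ and $\mu=1$. With $\eta_k$ independent and uniform on $\{\|\beta\|\le\mu\}$, set $\beta(0)=0$ and
$$
\beta(k)=\begin{cases}\eta_k,&f_k(\eta_k)\ge\gamma f_k(\beta(k-1)),\\ \beta(k-1),&\text{otherwise.}\end{cases} \tag{4}
$$
The regularized model is $\hat\theta(k)=\theta(k,\beta(k))=[\hat A(k),\hat B(k)]^{\mathsf T}$. For $Q\neq0$, almost every model is controllable and observable, so $f(\hat\theta(k))>0$ a.s. for each $k$. The models are *uniformly stabilizable and detectable* if $\inf_kf(\hat\theta(k))>0$.

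Let $L(k)$ be the LQ gain of $\hat\theta(k)$. The adaptive control is
$$
u(t)=L(k)x(t)+\gamma_k\,(v(t)-v(k)),\qquad t\in(k,k+1], \tag{5}
$$
where $\gamma_0=0$, $\gamma_k=k^{-1/5}$, and $v$ is a standard Wiener process. The processes $w$, $v$ and $(\eta_k)$ are independent, and $\mathscr F_t$ denotes their history up to time $t$.

## III. Main Results

Under stabilizability and detectability, Lemma II.9 of [1] asserts that the models are uniformly stabilizable and detectable for every admissible input. Theorems III.1, III.3 and III.6 of [1] assert that (5) has the following properties a.s.

- **(S)** $\limsup_T\frac1T\int_0^T|x|^2\mathrm dt<\infty$.
- **(C)** $\hat B(k)\to B$, and $\hat A(k)\xi\to A\xi$ for all $\xi\in\mathrm{Im}(A|[B,D])$.
- **(O)** $J(u)=\operatorname{tr}(D^{\mathsf T}X^*D)$.

Our first theorem determines when that lemma is true.

**Theorem III.1 (Exact Range of the Regularization).** Let Assumption II.1 hold, and let $B\ne0$.

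1. If $(A,B)$ is controllable, the models are a.s. uniformly stabilizable and detectable for every $\theta(0)$ and every admissible input. Moreover, (5) satisfies (S), (C) and (O) a.s.
2. If $(A,B)$ is not controllable, then for every $\mu$, $x(0)$ and $\delta>0$ there are an initial estimate and an admissible input such that
$$\mathbb P\Big(\lim_{k\to\infty}\max_{\|\beta\|\le\mu}f_k(\beta)=0\Big)\ge1-\delta.$$

**Remark III.2.** The criterion in [3], [4] is a polynomial in $\beta$. Its limit is nonzero at $\beta^*$, and hence almost everywhere in the ball, even if $\beta^*$ lies outside the ball. The criterion $f$ is not a polynomial, and its limit can vanish on the whole ball. This is where Step 2 of the proof of [1, Lemma II.9] fails.

Part 2 uses a specially chosen input, so one might hope that the feedback (5) avoids the problem. To show that it does not, let $n_c=\dim\mathrm{Im}(A|B)$. The scheme is invariant under orthogonal changes of coordinates. We may therefore write $x=(y,z)$ with $y\in\mathbb R^{n_c}$ and
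$$
A=\begin{pmatrix}A_1&A_2\\0&A_3\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix}, \tag{6}
$$
where $(A_1,B_1)$ is controllable and $A_3$ is Hurwitz.

Suppose that $m=1$, $Q>0$ and $B\neq0$, and write $B_1=b\nu$ with $b>0$ and $|\nu|=1$. Let $Q_1$ be the $y$-block of $Q$, let $L_1$ be the LQ gain of $(A_1,B_1,Q_1,R)$, and put $F=A_1+B_1L_1$. Define
$$
W=\int_0^1e^{Ft}\nu\nu^{\mathsf T}e^{F^{\mathsf T}t}\mathrm dt,\qquad h=W^{-1/2}\nu,\qquad y_*=e^F\nu,\qquad \Pi=I-\frac{\nu h^{\mathsf T}}{h^{\mathsf T}\nu},
$$
$$
C=W+\int_0^1(e^{\Pi A_1t}\Pi y_*)(e^{\Pi A_1t}\Pi y_*)^{\mathsf T}\mathrm dt.
$$
We will use the condition
$$
h^{\mathsf T}y_*\ne0,\qquad \gamma\left(\frac{\nu^{\mathsf T}C^{-1/2}\nu}{|C^{-1/2}\nu|}\right)^8>1. \tag{7}
$$
The next lemma shows that this condition restricts only the coordinates in which the plant is presented to the controller.

**Lemma III.3.** If $n_c=1$, then (7) always holds. For any $n_c\ge1$ and $\gamma>1$, it holds in a nonempty open set of bases of the state space, with $A,B,D,Q$ transformed accordingly.

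**Theorem III.4 (Exponential Instability).** Let $m=1$, $Q>0$ and $DD^{\mathsf T}>0$. Let $(A,B)$ be stabilizable with $1\le n_c\le n-2$, and let (7) hold. Then for every $x(0)$, $\theta(0)$, $\mu$, $r_0$ and every $c>0$, the control (5) gives
$$
\mathbb P\Big(\liminf_{t\to\infty}\frac{\log|x(t)|}{t}\ge c\ \text{ and }\ f(\hat\theta(k))\to0\Big)>0.
$$
On this event (S), (C) and (O) all fail.

**Remark III.5.** The theorem applies to $A=-I_3$, $B=(1,0,0)$, $D=Q=I_3$, $R=1$. For this plant the optimal cost is $\sqrt2$ and the zero input costs $3/2$, while the adaptive cost is infinite with positive probability. By Lemma III.3, no coordinate-free hypothesis that admits even one single-input plant with $1\le n_c\le n-2$, $Q>0$ and $DD^{\mathsf T}>0$ can guarantee (S). We do not estimate the probability, which may be very small.

The obstruction disappears when the corrections are no longer confined to a fixed ball.

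**Theorem III.6 (Optimality with an Unbounded Search).** In (4), let the $\eta_k$ have independent standard Gaussian entries, and replace $f_k(\beta)$ by $e^{-\|\beta\|}\min\{f_k(\beta),1\}$. Under Assumption II.1, the models are then a.s. uniformly stabilizable and detectable for every admissible input, and (5) satisfies (S), (C) and (O) a.s.

## IV. Proofs

In the coordinates (6), put $\psi=(y,u)$ and order the regressor as $(\psi,z)$. Partition
$$
G=\begin{pmatrix}H&V\\V^{\mathsf T}&G_z\end{pmatrix},\qquad
\Xi=\begin{pmatrix}\Xi_\psi\\\Xi_z\end{pmatrix},\qquad
\beta=\begin{pmatrix}\beta_\psi\\\beta_z\end{pmatrix}.
$$

### A. Proof of Theorem III.1

We use three lemmas. The first is the switching argument of [3]. The second follows the approach of [4] and [1]; we prove it so that nothing depends on the statements under examination.

**Lemma IV.1.** Suppose that (4) is run with nonnegative criteria converging uniformly to a bounded function $f_\infty$, and that $\limsup_kf_\infty(\eta_k)>0$. Then $\beta(k)$ is eventually constant, and $f_\infty$ is positive at its final value.

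**Lemma IV.2.** Under Assumption II.1 and the control (5), properties (S), (C) and (O) hold a.s. on the event that $\beta(k)$ is eventually constant and $f(\lim_k\hat\theta(k))>0$.

**Lemma IV.3.** Consider positive definite matrices $G$, partitioned as above, such that $\epsilon=\|H\|^{-1/2}\to0$ and $\epsilon V\to0$, while $\epsilon^2H\asymp I$ and $G_z\asymp I$. Then for $j=1,2$,
$$
G^{-j/2}=\begin{pmatrix}H^{-j/2}+o(\epsilon^j)&O(\epsilon^2\|V\|)\\O(\epsilon^2\|V\|)&G_z^{-j/2}+o(1)\end{pmatrix}.
$$
If also $\epsilon\Xi_\psi\to0$ and $\Xi_z=O(1)$, then uniformly in $\|\beta\|\le\mu$,
$$
G^{-1}\Xi-G^{-1/2}\beta=\begin{pmatrix}-H^{-1/2}\beta_\psi+o(\epsilon)\\G_z^{-1}\Xi_z-G_z^{-1/2}\beta_z+o(1)\end{pmatrix}. \tag{8}
$$

By (2), the left side of (8) at time $k$ is $\theta(k,\beta)-\theta$.

*Part 1.* Take any adapted, locally square integrable input. By Lemma II.2, $f_k$ converges uniformly on the ball to a continuous function $f_\infty$. By (3), the limiting models are
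$$[A,B]+\Gamma[C_1,C_2],\qquad [C_1,C_2]=P_\infty^{1/2},\qquad \Gamma=(\beta^*-\beta)^{\mathsf T}.$$
They are controllable at $\Gamma=0$, and hence for almost every $\Gamma$.

To prove detectability for almost every $\Gamma$, we use a variant of Heymann's argument [11]. Put $A_\Gamma=(A+\Gamma C_1)^{\mathsf T}$. The dimension of $\mathcal S=\mathrm{Im}(A_\Gamma|Q^{1/2})$ is maximal for almost every $\Gamma$. Fix such a $\Gamma$.

Since $Q\ne0$, the space $\mathcal S$ has a nonempty basis made of chains $q,A_\Gamma q,\dots,A_\Gamma^jq$ with $q\in\mathrm{Im}\,Q^{1/2}$. Let $s$ be the last vector of one chain. Change $\Gamma^{\mathsf T}s$ by an arbitrary vector $\xi$, keeping $\Gamma^{\mathsf T}$ fixed on the other basis vectors. The new controllable subspace contains both $\mathcal S$ and $C_1^{\mathsf T}\xi$. By maximality, $\mathrm{Im}\,C_1^{\mathsf T}\subset\mathcal S$.

Thus $A+\Gamma C_1$ agrees with $A$ on its unobservable subspace $\mathcal S^\perp$. This subspace is $A$-invariant and lies in $\ker Q$, so $A$ is Hurwitz on it. The model is therefore detectable.

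It follows that $f_\infty>0$ on an open subset of the ball. Almost surely, $(\eta_k)$ visits every nonempty open subset infinitely often. Lemmas IV.1 and IV.2 now give Part 1.

*Part 2.* Choose $K_1$ with $A_1+B_1K_1$ Hurwitz, and apply $u=K_1y+e^t\bar v(t)$. Each component of $\bar v$ is a sum of $n_c+1$ functions $\cos2\pi jt$, and no integer $j\ge1$ is used twice. Then a.s.
$$\psi(t)=e^t\psi^0(t)+O(t^{1/4}),\qquad z(t)=O(t^{1/4}),$$
where $\psi^0$ has period one.

We have $\int_0^1\psi^0\psi^{0\mathsf T}>0$. Indeed, if $\xi^{\mathsf T}\psi^0\equiv0$, each entry of the transfer function from $u-K_1y$ to $\xi^{\mathsf T}\psi$ has more than $n_c$ zeros. It then vanishes identically, and controllability of $(A_1,B_1)$ gives $\xi=0$.

Hence the input is admissible, $r(t)\asymp e^{2t}$, and $H(k)\asymp e^{2k}k^{-2}I$. In particular $\int_0^\infty a|z|^2<\infty$. So $G_z$ and $\Xi_z$ converge, and the Cauchy–Schwarz inequality on the tail of the integral gives $V=o(\|H\|^{1/2})$.

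For any input,
$$
\int_0^ta^2|\varphi|^2\mathrm ds=\int_{r_0}^{r(t)}\frac{\mathrm ds}{\log^4s}=O\Big(\frac r{\log^4r}\Big),\qquad
\frac{r-r_0}{\log^2r}\le\operatorname{tr}G=O(r). \tag{9}
$$
The law of the iterated logarithm therefore gives $\Xi=o(\|H\|^{1/2})$, and (8) applies. Every limit point of the models $\theta(k,\beta)$, $\|\beta\|\le\mu$, has the block form (6), with lower right block
$$\hat A_3=A_3(0)\,G_z^{-1}(\infty)+\Delta.$$
Here $A_3(0)$ is the corresponding block of the initial estimate. Neither $G_z(\infty)$ nor the finite random bound on $\|\Delta\|$ depends on $\theta(0)$, because the input does not.

Take a controllable and observable initial model and add $\lambda I$ to its state matrix. As $\lambda\to\infty$, the probability that $\operatorname{tr}\hat A_3>0$ at all limit points tends to one. These limit points are unstabilizable, so continuity of $f$ proves Part 2. ∎

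### B. Proof of Theorem III.4

We first describe a deterministic map that the closed loop will follow. Let $e_\nu=(\nu,0)$ and $e_u=(0,1)$ in $\mathbb R^{n_c+1}$. For $H>0$ and a parameter $\rho>0$, define $\alpha\in\mathbb R^{2\times n_c}$, $g\in\mathbb R^2$, a row vector $\ell(H)$ and a number $\omega(H)$ by
$$
[\alpha,g]=[e_\nu,e_u]^{\mathsf T}H^{-1/2},\qquad
\ell(H)y=L_1y+\rho\,\frac{\det[\alpha y,g]}{|g|^2},\qquad
\omega(H)=\frac{|g|}{|H^{-1/2}e_u|}. \tag{10}
$$
The second entry of $g$ is positive, so these functions are continuous.

Given $y\ne0$ and $H>0$, run $\dot y=A_1y+B_1u$ with $u=\ell(H)y$ for one unit of time, and put
$$\Psi(y,H)=\Big(y(1),\ H+\int_0^1\psi\psi^{\mathsf T}\mathrm dt\Big).$$
This map commutes with the scalings $(y,H)\mapsto(sy,s^2H)$, $s\ne0$. A *compact cone* will mean the union of all scalings of a compact set of such pairs.

**Lemma IV.4.** Assume (7), and let $c>0$. There are $\rho>0$ and a compact cone $\mathcal K$ with the following properties.

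1. $\Psi^2(\mathcal K)\subset\operatorname{int}\mathcal K$, and $\Psi^2$ multiplies $|y|$ by at least $e^{3c}$ on $\mathcal K$.
2. $\gamma\,\omega(H)^8>1$ on $\mathcal K\cup\Psi(\mathcal K)$.
3. There is a piecewise smooth trajectory $\psi^0=(y^0,u^0)$ of $\dot y=A_1y+B_1u$ on $[0,2]$ such that $y^0(0)=0$, $\int_0^t|\psi^0|^2>0$ for $t>0$, and $(y^0(2),\int_0^2\psi^0\psi^{0\mathsf T})\in\operatorname{int}\mathcal K$.

Next we construct a model near which the LQ gain has the form (10). Rotate $z$ so that its stationary covariance $\Sigma$ is diagonal, and write $z=(z',z'')$ with $z'\in\mathbb R^2$. The component $z''$ may be absent. Let $A_3^{ij}$ be the corresponding blocks of $A_3$. Since $A_3\Sigma+\Sigma A_3^{\mathsf T}<0$, the block $A_3^{22}$ is Hurwitz.

For large $N$, put
$$
\Omega=\begin{pmatrix}\rho/4&-1\\1&\rho/4\end{pmatrix},\qquad
z^0(t)=t\,e^{N\Omega(t-1)}\binom10,\qquad
\Lambda=\int_0^1\dot z^0z^{0\mathsf T}\mathrm dt\,\Big(\int_0^1z^0z^{0\mathsf T}\mathrm dt\Big)^{-1}.
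$$
The matrix $N\int z^0z^{0\mathsf T}$ has a positive definite limit, and $\int(\dot z^0-N\Omega z^0)z^{0\mathsf T}=O(1/N)$. Hence $\Lambda=N\Omega+O(1)$. Let $\theta^\circ$ be the model obtained from (6) by replacing $A_3$ with
$$A_3^\circ=\begin{pmatrix}\Lambda&A_3^{12}\\0&A_3^{22}\end{pmatrix}.$$
For any model $\hat\theta$, let $E=[\hat A_{zy},\hat B_z]$ be the coefficient of $\psi$ in its $z$-equation.

**Lemma IV.5.** For every $\delta_1>0$ there are $N$, constants $c_0,c_1>0$, and a neighborhood $\mathcal U$ of $\theta^\circ$ with the following properties. Let $\hat\theta\in\mathcal U$, and let $[\alpha,g]$ now denote the first two rows of $E$.

1. $\big|\,c_0f(\hat\theta)^{1/8}-|g|\,\big|\le\delta_1\|E\|$.
2. If $|g|\ge\delta_1\|E\|>0$, the LQ gain $[L_y,L_z]$ of $\hat\theta$ satisfies
$$
\Big|L_yy-L_1y-\rho\frac{\det[\alpha y,g]}{|g|^2}\Big|\le\delta_1|y|\quad\text{for all }y,\qquad\|L_z\|\le\frac{c_1}{\|E\|}.
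$$

The last lemma lets us prescribe a finite initial part of the trajectory.

**Lemma IV.6.** Fix an integer $k_0$, bounded piecewise continuous deterministic functions $\phi,\bar v$ on $[0,k_0]$, and subsets $\mathcal B_1,\dots,\mathcal B_{k_0}$ of the ball with positive measure. There is a probability $\mathbb P'\ll\mathbb P$, with an $\mathscr F_{k_0}$-measurable density, under which $\eta_k\in\mathcal B_k$ for $k\le k_0$ and
$$
D\,\mathrm dw=D\,\mathrm dw'+\phi\,1_{[0,k_0]}\,\mathrm dt,\qquad
\mathbb E'\int_1^{k_0}|u-L_1y-\bar v|^2\mathrm dt\le1.
$$
Here $w'$ is a $\mathbb P'$-Wiener process. The restriction of $\mathbb P'$ to $\mathscr F_k$ depends only on the data prescribed up to time $k$.

It suffices to establish the event of the theorem with positive $\mathbb P'$-probability. We choose $\rho$, $\delta_1$, $N$, an integer $T$, a constant $K$ and an amplitude $M$, in that order.

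*Step 1: Tolerances and the change of measure.* Take $\rho$ and $\mathcal K$ from Lemma IV.4. By compactness, there is a compact cone $\mathcal K'$ containing $\Psi(\mathcal K)$ in its interior, such that $\Psi(\mathcal K')\subset\operatorname{int}\mathcal K$ and $\inf_{\mathcal K\cup\mathcal K'}\gamma\omega^8>1$. On these cones $H\asymp|y|^2I$.

Call a sequence an *approximate orbit* if it starts in $\mathcal K$ and follows $\Psi$ with errors at most $\delta_0$. Each error is measured after scaling the current pair to $|y|=1$. Fix $\delta_0$ so small that every approximate orbit alternates between $\mathcal K$ and $\mathcal K'$, and multiplies $|y|$ by at least $e^{2c}$ between successive visits to $\mathcal K$.

The constants in the terms $O(\delta_1)$ below depend only on the plant, $\rho$ and these cones. We can therefore fix $\delta_1$ small now, and then take $N$ and $\mathcal U$ from Lemma IV.5.

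Let $\beta^\circ$ have the block $-\mu[e_\nu,e_u]$ in rows $\psi$ and columns $z'$, and zeros elsewhere. Then $\|\beta^\circ\|=\mu$. Apply Lemma IV.6 with $k_0=T+3$ and the following data.

- $\mathcal B_k=\{\|\beta\|\le\delta_1\mu\}$ for $k<k_0$, and $\mathcal B_{k_0}=\{\|\beta\|\le\mu,\ \|\beta-\beta^\circ\|\le\delta_1\mu\}$.
- $\phi$ has zero $y$-component. Its $z$-component is $T^{3/4}\big((\dot z^0,0)-A_3(z^0,0)\big)(t-T)$ on $[T,T+1]$, and zero elsewhere.
- $\bar v(t)=M(u^0-L_1y^0)(t-T-1)$ on $(T+1,k_0]$, and zero elsewhere.

*Step 2: Creating the spurious modes.* In this step, orders are in $\mathbb P'$-probability as $T\to\infty$, and nothing depends on $M$.

On $[0,T+1]$, the process $z$ is a stable Ornstein–Uhlenbeck process $\tilde z$ plus the pulse $T^{3/4}(z^0(t-T),0)$ on the last unit interval. Moreover,
$$\int_0^t\tilde z\tilde z^{\mathsf T}\mathrm ds=t\Sigma+O(1+t^{3/4})\quad\text{uniformly in }t.$$
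Since $F$ and $A_3$ are Hurwitz, Lemma IV.6 gives $r(T)\asymp T$ and $r(T+s)\asymp T^{3/2}$ for each $s\in(0,1]$. Put $\bar a=\log^{-2}(T^{3/2})$. Then $a(T+s)/\bar a$ is bounded on $[0,1]$ and tends to one for $s>0$.

At time $T+1$, the blocks of $G_z$ therefore satisfy
$$
G_{z'z'}=\bar aT^{3/2}\Big(\int_0^1z^0z^{0\mathsf T}+o(1)\Big),\qquad
G_{z''z''}^{-1}=O\Big(\frac1{\bar aT}\Big),\qquad G_{z'z''}=O(T^{3/4}).
$$
The last bound uses the diagonality of $\Sigma$ and integration by parts against the bounded monotone weight $a$.

The integrals against $w'$ in $\Xi_z$ are $O(T^{3/4})$. Hence $\Xi_{z''}=O(T^{3/4})$ and
$$
\Xi_{z'}=\bar aT^{3/2}\Big(\int_0^1z^0(s)\,T^{-3/4}\phi(T+s)^{\mathsf T}\mathrm ds+o(1)\Big).
$$
Block elimination shows that the $z''$-rows of $G_z^{-1}\Xi_z$ are $O(T^{-1/4}\log^2T)$. By the definition of $\Lambda$, its $z'$-rows tend to those of $\theta^\circ-\theta$. Also $G_z^{-1}\to0$.

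Choose $\delta_2$ such that $\mathcal U$ contains the ball of radius $2\delta_2$ about $\theta^\circ$. Fix $T$ so that, with probability at least $0.9$,
$$
\|G_z^{-1}\Xi_z-(\theta^\circ-\theta)_z\|+\mu\|G_z^{-1/2}\|\le\delta_2\quad\text{at time }T+1. \tag{11}
$$

*Step 3: Entering the cone.* There is a constant $K$, independent of $M$, such that all of the following hold together with probability at least $0.9$.

- (a) $\|G(T+1)\|+\|\Xi(T+1)\|\le K$.
- (b) $|z(t)|+|w(t)-w(k)|+|v(t)-v(k)|\le Kk^{1/4}$ for $k\ge k_0$ and $t\in[k,k+1]$.
- (c) $\|\Xi(t)\|\le K\sqrt{r(t)}/\log^{3/2}r(t)$ for $t\ge T+1$.
- (d) $\|\Xi_z(t)-\Xi_z(T+1)\|\le K\big(\int_{T+1}^ta|z|^2\big)^{1/4}$ whenever $t\ge T+1$ and this integral is at most one.

The laws involved in (a) and (b) do not depend on $M$. For (c) and (d), write each entry of $\Xi(t)-\Xi(T+1)$ as a time-changed Wiener process [12, Sec. 3.4]. A Wiener process is bounded by a finite random multiple of $s^{1/4}$ for $s\le1$, and of $\sqrt{s\log(es)}$ for $s\ge1$. Now use (9).

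From here on, $o(1)$ refers to $M\to\infty$. By Lemma IV.6, $\psi(T+1+\cdot)/M\to\psi^0$ in $L^2[0,2]$ and $y(k_0)/M\to y^0(2)$, in probability. For each $s>0$ we thus have $r(T+1+s)\asymp M^2$, and $a(t)/a(k_0)\to1$ uniformly on $[T+1+s,k_0]$.

The contribution to $H$ before time $T+1+s$ is $O(r/\log^2r)$, evaluated at that time. Relative to $a(k_0)M^2$, this is asymptotically $O(\int_0^s|\psi^0|^2)$. Letting $s\downarrow0$ gives, in probability,
$$
\frac{H(k_0)}{a(k_0)M^2}\to\int_0^2\psi^0\psi^{0\mathsf T},\qquad \frac{y(k_0)}M\to y^0(2),\qquad\int_{T+1}^{k_0}a|z|^2\to0. \tag{12}
$$
For large $M$ there is consequently an event of $\mathbb P'$-probability at least $1/2$ on which (11) and (a)–(d) hold, and (12) holds with deterministic errors $o(1)$. We work on this event. In particular, the pair
$$\xi_k=\big(\sqrt{a(k)}\,y(k),\,H(k)\big)$$
lies in $\mathcal K$ at $k=k_0$.

*Step 4: Staying in the cone.* We prove by induction on $k\ge k_0$ that $\xi_{k_0},\dots,\xi_k$ is an approximate orbit and that $\beta(j)=\eta_{k_0}$ for $k_0\le j<k$. All estimates below are uniform in $k$.

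Suppose that the statement holds at $k$. For $k_0\le j\le k$, the trace of $H(j)$ is at least a constant multiple of $Me^{2c(j-k_0)}$. By (9),
$$a(t)=O\big((\log M+t-k_0)^{-2}\big),\qquad k_0\le t\le k+1. \tag{13}$$
With (b) and (12), this gives $\int_{T+1}^ka|z|^2=o(1)$. So $G_z(k)$ and, by (d), $\Xi_z(k)$ differ by $o(1)$ from their values at $T+1$.

Put $H=H(k)$. The Cauchy–Schwarz inequality and (a) give $V(k)=o(\|H\|^{1/2})$. By (c) and (9), also $\Xi(k)=o(\|H\|^{1/2})$. Thus (8) applies. Together with (11), it shows that for every $\|\beta\|\le\mu$ the model $\theta(k,\beta)$ lies in $\mathcal U$ and has
$$E=-\beta_{\psi z}^{\mathsf T}H^{-1/2}+o(\|H\|^{-1/2}), \tag{14}$$
where $\beta_{\psi z}$ is the block of $\beta$ in rows $\psi$ and columns $z$.

Normalize the criterion by $\hat f_k=c_0f_k^{1/8}/(\mu|H^{-1/2}e_u|)$. For large $M$, Lemma IV.5 and (14) give
$$
\hat f_k(\beta)\le\frac{\|\beta\|}{\mu}+O(\delta_1)\ \text{ on the ball},\qquad
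\hat f_k(\beta)=\omega(H)+O(\delta_1)\ \text{ on }\mathcal B_{k_0}.
$$
At $k=k_0$, the previous correction has norm at most $\delta_1\mu$, so $\eta_{k_0}$ is accepted. At $k>k_0$, no candidate in the ball can be accepted, because $\gamma^{1/8}\omega(H)$ exceeds one by a fixed margin. Hence $\beta(k)=\eta_{k_0}$.

Lemma IV.5 now yields
$$L_y(k)=\ell(H)+O(\delta_1),\qquad \|L_z(k)\|=O\big(\sqrt{a(k)}\,|y(k)|\big).$$
On $(k,k+1]$, the terms $A_2z$ and $L_z(k)z$, the excitation and the noise therefore change $\psi/|y(k)|$ by at most
$$O\Big(k^{1/4}\big(\sqrt{a(k)}+|y(k)|^{-1}\big)\Big)=o(1).$$
Here we used (b), (13) and the growth of the approximate orbit.

Also $r(k+1)\le r(k)+O(|y(k)|^2)=O(r(k)\log^2r(k))$, so $a(k+1)/a(k)=1+o(1)$. Thus $\xi_{k+1}$ equals $\Psi(\xi_k)$ up to a scaled error $O(\delta_1)+o(1)$. This is at most $\delta_0$ for our small $\delta_1$ and a sufficiently large $M$, which completes the induction.

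It follows that $\liminf_kk^{-1}\log|y(k)|\ge c$. The gains $L_y(k)$ are bounded, so $|y(t)|\asymp|y(k)|$ on $[k,k+1]$. Finally, $E\to0$ as $k\to\infty$ by (14), and hence $f(\hat\theta(k))\to0$ by Lemma IV.5.

Properties (S) and (O) fail because of the growth and $Q>0$. Since $DD^{\mathsf T}>0$, property (C) would give $\hat\theta(k)\to\theta$, which is impossible because $f(\theta)>0$. ∎

### C. Proof of Theorem III.6

Take any adapted, locally square integrable input. By Lemma II.2, $f_k$ converges locally uniformly. The modified criteria are bounded by $e^{-\|\beta\|}$, so they converge uniformly on the whole space.

By (3) and $f(\theta)>0$, their limit is bounded away from zero on a neighborhood of $\beta^*$. Almost surely, the Gaussian sequence visits every nonempty open set infinitely often. Lemma IV.1 shows that $\beta(k)$ is eventually constant and that $f(\lim_k\hat\theta(k))>0$. Since $f(\hat\theta(k))>0$ for each $k$, the models are uniformly stabilizable and detectable. Lemma IV.2 gives the remaining assertions. ∎

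## V. Conclusions

For nonzero $B$ and $Q$, regularization over a fixed ball allows observability to be weakened to detectability, but it guarantees uniform stabilizability only for controllable plants. For single-input plants with two or more uncontrollable modes, the closed loop can diverge exponentially even when the plant is stable and the noise is nondegenerate. A penalized unbounded search attains the performance claimed in [1].

Our instability theorem does not cover a single uncontrollable mode, several inputs, or coordinates violating (7). Whether the original closed loop can be unstable in those cases, and how large the probability of divergence can be, remain open.

## Appendix

**Proof of Lemma III.3.** If $n_c=1$, then $h$ and $y_*$ are nonzero scalars and the ratio in (7) is one.

In general, the change $y\mapsto W^{-1/2}y$ makes $W$ a multiple of $I$. Then $\Pi$ is the orthogonal projection onto $\nu^\perp$, and $e^{\Pi A_1t}\Pi y_*\in\nu^\perp$. So $\nu$ is an eigenvector of $C$, and the ratio is again one.

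After a further change $y\mapsto Sy$, with $S$ symmetric and near $I$, the number $h^{\mathsf T}y_*$ becomes a positive multiple of $(S\nu)^{\mathsf T}e^F\nu$. This is nonzero for some $S$ arbitrarily close to $I$. Both conditions in (7) are open, which proves the lemma. ∎

**Proof of Lemma IV.1.** Choose $\delta>0$ with $f_\infty(\eta_k)\ge3\gamma\delta$ infinitely often. Eventually the criteria are uniformly within $(\gamma-1)\delta/(2\gamma+2)$ of $f_\infty$. At a later time with $f_\infty(\eta_k)\ge3\gamma\delta$, rule (4) gives $f_\infty(\beta(k))\ge\delta$. Every subsequent switch multiplies $f_\infty(\beta(k))$ by at least $(1+\gamma)/2$. Since $f_\infty$ is bounded, there are finitely many switches. ∎

**Proof of Lemma IV.2.** Work on the stated event. Let $\hat\theta=[\hat A,\hat B]^{\mathsf T}$ be the limit model and $L=\lim_kL(k)$ its LQ gain. By (3), the columns of $\hat\theta-\theta$ lie in $\mathrm{Im}\,P_\infty$. Since $P_\infty^{1/2}G(t)P_\infty^{1/2}\le I$,
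$$\int_0^T|\xi^{\mathsf T}\varphi|^2\mathrm dt=O(\log^2r(T))\qquad\text{for }\xi\in\mathrm{Im}\,P_\infty. \tag{15}$$

*Stability.* Write
$$\mathrm dx=\big((\hat A+\hat BL)x+\hat B(u-Lx)-(\hat\theta-\theta)^{\mathsf T}\varphi\big)\mathrm dt+D\,\mathrm dw.$$
Subtract the solution of $\mathrm d\chi=-\chi\,\mathrm dt+D\,\mathrm dw$, which has $\int_0^T|\chi|^2=O(T)$. The difference solves, path by path, an ordinary differential equation with the Hurwitz matrix $\hat A+\hat BL$. The excitation has energy $o(T)$, and $L(k)\to L$. Hence
$$\int_0^T|x|^2=o\Big(\int_0^T|x|^2\Big)+O(T+\log^2r(T)).$$
Since $r(T)=O(T+\int_0^T|x|^2)$, we obtain $r(T)=O(T)$ and (S). Expressing $x(k)$ through $x(t)$ by (1), and integrating over $t\in[k,k+1]$, also gives $\sum_{k\le T}|x(k)|^2=O(T)$.

*Consistency.* Let $\mathcal C(L)$ be the value of $\mathbb E\int_0^1\varphi\varphi^{\mathsf T}$ for system (1) with $x(0)=0$ and $u=Lx+v$, where $L$ is held fixed. This matrix is continuous in $L$.

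Put $S_k=\int_k^{k+1}\varphi\varphi^{\mathsf T}$. Given $\mathscr F_k$, the regressor is Gaussian on $(k,k+1]$. Therefore $\mathbb E[S_k|\mathscr F_k]\ge\gamma_k^2\mathcal C(L(k))$, and the conditional variances of the entries of $S_k$ are $O(1+|x(k)|^2)$. These variances are summable after division by $k^{1.1}$. The martingale strong law gives
$$\int_0^T\varphi\varphi^{\mathsf T}\mathrm dt\ge\tfrac53T^{3/5}\big(\mathcal C(L)+o(1)\big).$$

By (15), every $\xi=(\xi_x,\xi_u)\in\mathrm{Im}\,P_\infty$ satisfies $\xi^{\mathsf T}\mathcal C(L)\xi=0$. So $\xi^{\mathsf T}\varphi\equiv0$ in the auxiliary system. Its covariation with $v$ gives $\xi_u=0$. Independence of $w$ and $v$ then gives $\xi_x^{\mathsf T}e^{(A+BL)t}[B,D]\equiv0$. Thus $\xi_x$ is orthogonal to $\mathcal R=\mathrm{Im}(A|[B,D])$, which proves (C).

*Optimality.* The subspace $\mathcal R$ contains $\mathrm{Im}\,B$ and is invariant under $A$ and $\hat A$, which agree on it. The compressions to $\mathcal R$ of the two Riccati solutions are stabilizing solutions of the same reduced equation. Hence they coincide, and $L=L^*$ on $\mathcal R$.

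The component of $x$ in $\mathcal R^\perp$ decays exponentially. Therefore $\int_0^T|u-L^*x|^2=o(T)$. Since $A+BL^*$ is Hurwitz, $(x,u)$ differs from the optimal trajectory by $o(\sqrt T)$ in $L^2[0,T]$. This proves (O). ∎

**Proof of Lemma IV.3.** The case $j=2$ is the block inverse formula. Let $U=G^{-1/2}$. Continuity of the square root gives $U_{11}=o(1)$ and $U_{22}=G_z^{-1/2}+o(1)$. The equation
$$U_{11}U_{12}+U_{12}U_{22}=(G^{-1})_{12}$$
then gives $U_{12}=O(\epsilon^2\|V\|)=o(\epsilon)$. Hence $U_{11}^2=(G^{-1})_{11}-U_{12}U_{12}^{\mathsf T}=H^{-1}+o(\epsilon^2)$. This proves the case $j=1$, and (8) follows by multiplication. ∎

**Proof of Lemma IV.4.** Put $\tau=\rho^2(h^{\mathsf T}\nu)^2/2$ and $K_0=1+|\nu/(2b)+WL_1^{\mathsf T}|$. Let $\mathcal K$ consist of all scalings of the pairs satisfying
$$
|y-y_*|\le\delta,\quad\|H_{yy}-W\|\le\delta,\quad|H_{yu}|\le K_0,\quad q:=2b^2H_{uu}\in[\tau/2,2\tau]. \tag{16}
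$$
We take $\delta$ small and then let $\rho\to\infty$. Write $X\approx X'$ for $X-X'=O(\delta)+o(1)$. All estimates are uniform over (16). For large $\rho$, the smallest eigenvalue of $H$ is bounded below by a positive constant.

*Step 1: The first gain is large and destabilizing.* Apply Lemma IV.3 with $H_{uu}$ as the large block. The $yy$, $yu$ and $uu$ blocks of $H^{-1/2}$ are
$$H_{yy}^{-1/2}+o(1),\qquad O(1/\tau),\qquad H_{uu}^{-1/2}(1+o(1)).$$
Hence $\omega(H)\to1$ and $\ell(H)-L_1=\rho H_{uu}^{1/2}(\nu^{\mathsf T}H_{yy}^{-1/2}+o(1))$. The closed-loop matrix is therefore $F+p_0\nu\tilde h^{\mathsf T}$, where
$$\tilde h^{\mathsf T}\nu=1,\qquad\tilde h\approx h/(h^{\mathsf T}\nu),\qquad p_0/\sqrt{q\tau}\approx1.$$

In the splitting $\mathbb R\nu\oplus\tilde h^\perp$, its diagonal blocks are $p_0+O(1)$ and the restriction of $(I-\nu\tilde h^{\mathsf T})A_1$. Its other blocks are bounded. A similarity $I+O(1/\tau)$ makes it block diagonal and changes the diagonal blocks by $O(1/\tau)$.

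There is thus one fast real eigenvalue $p=p_0+O(1)\in[0.6\tau,1.5\tau]$, and on $[0,1]$
$$
\psi(t)=\kappa e^{pt}\psi_f+\psi_s(t),\qquad
\psi_f=\frac pb\big((pI-A_1)^{-1}B_1,\,1\big)=e_\nu+\frac pb\,e_u+O(1/\tau). \tag{17}
$$
Here $\kappa\approx h^{\mathsf T}y_*/(h^{\mathsf T}\nu)$ is bounded away from zero by (7). The slow part $\psi_s=(y_s,u_s)$ has $y_s(t)\approx e^{\Pi A_1t}\Pi y_*$. Since $\dot y_s$ is bounded, so is $u_s$.

*Step 2: The second gain is nearly optimal.* Let $(y',H')=\Psi(y,H)$, and put
$$m_0=\kappa^2\int_0^1e^{2pt}\mathrm dt,\qquad \bar\psi=\psi_f+\frac\kappa{m_0}\int_0^1e^{pt}\psi_s\,\mathrm dt=\psi_f+O(e^{-p}).$$
Completing the square gives
$$H'=m_0\bar\psi\bar\psi^{\mathsf T}+H_0,\qquad H\le H_0=H+\int_0^1\psi_s\psi_s^{\mathsf T}\mathrm dt+O(1/\tau).$$
In particular $(H_0)_{yy}\approx C$, $(H_0)_{yu}=O(1)$ and $(H_0)_{uu}=O(\tau)$.

By the rank-one inverse formula, $H'^{-1}$ is exponentially close in $\tau$ to the matrix that annihilates $\bar\psi$ and inverts the compression of $H_0$ to $\bar\psi^\perp$. The square roots are also exponentially close, because $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$ for positive semidefinite matrices.

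The space $\bar\psi^\perp$ has an orthonormal basis of the form $\binom I0+O(1/\tau)$. In this basis the compression is $(H_0)_{yy}+O(1/\tau)$. Thus $U=H'^{-1/2}$ satisfies
$$U\approx\operatorname{diag}(C^{-1/2},0),\qquad U\bar\psi\ \text{ is exponentially small}.$$
By (17), up to an exponentially small error,
$$Ue_u=-\frac bp\,Ue_\nu+U\chi,\qquad\chi=O(\tau^{-2}). \tag{18}$$
Evaluating (10) at $H'$, we obtain
$$|g|\asymp1/\tau,\qquad\omega(H')\approx\frac{\nu^{\mathsf T}C^{-1/2}\nu}{|C^{-1/2}\nu|}.$$
This proves assertion 2.

For a unit vector $\xi\in\mathbb R^{n_c}$, add $b/p$ times the first row of $[\alpha\xi,g]$ to the second. By (18), up to an exponentially small error,
$$\det[\alpha\xi,g]=\big(e_\nu^{\mathsf T}U(\xi,0)\big)\big(\chi^{\mathsf T}Ue_u\big)-\big(\chi^{\mathsf T}U(\xi,0)\big)\big(e_\nu^{\mathsf T}Ue_u\big).$$
Since $Ue_u=O(1/\tau)$, this is $O(\tau^{-3})$. Hence $\ell(H')-L_1=O(\rho/\tau)=o(1)$.

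*Step 3: Return to the cone.* Let $(y'',H'')=\Psi(y',H')$ and $s=\kappa e^p$. Since $y'/s=\nu+o(1)$ and $\ell(H')=L_1+o(1)$,
$$
\frac{y''}s=y_*+o(1),\qquad
\frac{H''}{s^2}=\frac{\psi_f\psi_f^{\mathsf T}}{2p}+\binom I{L_1}W\binom I{L_1}^{\mathsf T}+o(1). \tag{19}
$$
The three blocks of the last matrix are
$$W+o(1),\qquad\frac\nu{2b}+WL_1^{\mathsf T}+o(1),\qquad\frac p{2b^2}+O(1).$$
So (16) holds with strict inequalities. Also $|y''|/|y|\to\infty$. This proves assertion 1.

For assertion 3, take $p=\tau$ in $\psi_f=(y_f,u_f)$. On $[0,1/2]$, steer from zero to $e^{-\tau/2}y_f$ with the minimum-energy input, which is analytic, nonzero and exponentially small. Follow $e^{\tau(t-1)}\psi_f$ on $[1/2,1]$, and use $u=L_1y$ on $[1,2]$. The resulting pair satisfies (19) with $s=1$, so it lies in $\operatorname{int}\mathcal K$. ∎

**Proof of Lemma IV.5.** For large $N$, the matrix $\Lambda$ has nonreal eigenvalues $\lambda,\bar\lambda$ with positive real part of order $N$. The other eigenvalues of the model $\theta^\circ$ do not depend on $N$. Solving a Sylvester equation gives $S_N=[I_2,\,O(1/N)]$ with $S_NA_3^\circ=\Lambda S_N$.

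*Assertion 1.* By the Hautus test, the only factors of $f$ that vanish at $\theta^\circ$ are the two factors of $Y(\hat A,\hat B)$ belonging to $\lambda$ and $\bar\lambda$. The product of the other factors is continuous and positive nearby.

Let $s$ be the simple eigenvalue of $\hat A$ near $\lambda$. By the Cauchy–Binet formula, each of the two factors equals $|\operatorname{adj}(sI-\hat A)\hat B|^4$. The adjugate has rank one. Therefore $f^{1/8}$ is a continuous positive multiple of $|l^{\mathsf T}\hat B|$, where $l=(l_y,l_z)$ is a continuously chosen left eigenvector for $s$.

We have $l_y^{\mathsf T}=l_z^{\mathsf T}\hat A_{zy}(sI-\hat A_1)^{-1}$. At $\theta^\circ$ we can normalize $l_z=(1,\mathrm i,0)+O(1/N)$. Thus
$$l^{\mathsf T}\hat B=g_1+\mathrm ig_2+\big(O(1/N)+o(1)\big)\|E\|\qquad\text{as }\hat\theta\to\theta^\circ.$$
Choose $N$ large and then $\mathcal U$ small.

*Assertion 2.* Substitute $z=\|E\|\zeta$. As $\mathcal U$ shrinks, the LQ problem approaches the compact family
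$$\dot y=A_1y+B_1u,\qquad\dot\zeta=A_3^\circ\zeta+\tilde E\psi,\qquad\text{with running cost }y^{\mathsf T}Q_1y+Ru^2,$$
where $\tilde E=E/\|E\|$. The asserted formula for $L_y$ is homogeneous in $[\alpha,g]$. So we may take $[\alpha,g]$ to be the first two rows of $\tilde E$, with $|g|\ge\delta_1$.

We solve this family explicitly, using the classical fact that minimum-energy stabilization reflects unstable poles [13]. Put $[\alpha',g']=S_N\tilde E$, and let $Z$ solve $\Lambda Z-ZF=\alpha'+g'L_1$. Then $\xi=S_N\zeta+Zy$ satisfies
$$\dot\xi=\Lambda\xi+\bar g\,(u-L_1y),\qquad\bar g=g'+ZB_1=g+O(1/N).$$
For large $N$ we have $\bar g\ne0$, so $(\Lambda,\bar g)$ is controllable. The solution $\Gamma$ of $\Lambda\Gamma+\Gamma\Lambda^{\mathsf T}=\bar g\bar g^{\mathsf T}$ is therefore positive definite.

Let $X_1$ be the stabilizing Riccati solution for $(A_1,B_1,Q_1,R)$. Completing squares shows that the form $y^{\mathsf T}X_1y+R\,\xi^{\mathsf T}\Gamma^{-1}\xi$ solves the Riccati equation of the limiting problem, with feedback
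$$u=L_1y-\kappa\xi,\qquad\kappa=\bar g^{\mathsf T}\Gamma^{-1}.$$
Since $\Lambda-\bar g\kappa=-\Gamma\Lambda^{\mathsf T}\Gamma^{-1}$, the closed-loop eigenvalues are those of $-\Lambda$, $F$ and $A_3^{22}$. So this solution is stabilizing.

Taking the trace and the determinant of the same identity gives $\kappa\bar g=2\operatorname{tr}\Lambda$ and $\kappa\Lambda^{-1}\bar g=0$. Hence
$$\kappa\xi=2\operatorname{tr}\Lambda\;\frac{\det[\bar g,\Lambda\xi]}{\det[\bar g,\Lambda\bar g]}.$$
As $N\to\infty$, uniformly over the family,
$$\Lambda Z\to\alpha+gL_1,\qquad 2\operatorname{tr}\Lambda/N\to\rho,\qquad\det[\bar g,\Lambda\bar g]/N\to|g|^2.$$
Thus $-\kappa Zy\to\rho\det[\alpha y,g]/|g|^2$.

Fix a large $N$. A stabilizing Riccati solution persists and depends continuously on the data, by the implicit function theorem: the linearization is the Lyapunov operator of a Hurwitz matrix. By compactness, for small $\mathcal U$ the gain on $y$ has the asserted accuracy and the gain on $\zeta$ is bounded. Undoing the substitution gives the bound on $L_z$. ∎

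**Proof of Lemma IV.6.** Condition each $\eta_k$, $k\le k_0$, on $\mathcal B_k$. Give $w$ the deterministic drift $D^{\mathsf T}(DD^{\mathsf T})^{-1}\phi$.

On $(k,k+1]$, $1\le k<k_0$, choose a smooth $\tilde v$ with $\int_k^{k+1}|\tilde v-\bar v|^2\le2^{-k-2}$, and put $\chi=u-L_1y-\tilde v$. With $\Delta_k=L(k)-[L_1,0]$, equation (5) gives
$$\mathrm d\chi=\Delta_k\,\mathrm dx-\mathrm d\tilde v+\gamma_k\,\mathrm dv.$$
Since $\gamma_k>0$, we can give $v$ a drift, affine in $(x,u)$, such that
$$\mathrm d\chi=-\kappa_k\chi\,\mathrm dt+\Delta_kD\,\mathrm dw'+\gamma_k\,\mathrm dv'.$$
Here $v'$ is a Wiener process under the new measure, and $\kappa_k>0$ is any $\mathscr F_k$-measurable number. Conditionally on $\mathscr F_k$, the equations are linear with bounded coefficients. The Girsanov density on this interval is therefore a true martingale [12, Sec. 3.5].

For $\kappa_k$ large enough,
$$\mathbb E'\Big[\int_k^{k+1}\chi^2\,\mathrm dt\,\Big|\,\mathscr F_k\Big]\le\frac{\chi(k+)^2+\|\Delta_kD\|^2+\gamma_k^2}{2\kappa_k}\le2^{-k-2}.$$
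Multiplying the finitely many densities and summing the errors proves the lemma. ∎
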